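# Taking any hint: Is an ERM oracle enough for every adaptive regret bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive regret bounds for contextual bandits are usually proved twice: first for a variant of exponential weights that enumerates the $N$ policies, and then, by different methods, for an algorithm that only calls an ERM oracle. We show that with i.i.d. data the second step is always possible. Fix any feedback model with $K$ actions and a finite signal alphabet $\Sigma$. Fix also any additive measure of the difficulty of the data, such as the error of a loss predictor, possibly combined with the loss of the best policy. Without any realizability assumption, we prove that

1. whatever regret unlimited computation can guarantee over $T$ rounds for all policy classes is achieved by an oracle-efficient algorithm, up to a factor $\mathrm{poly}(K,|\Sigma|,\ln T)\ln^2N$;
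2. the same regret is achievable against an adversary, up to a factor $\mathcal O(\ln N)$, if efficiency is dropped;
3. with a loss predictor, an oracle-efficient learner has regret about $\sqrt{\mathcal E^+}+\sqrt{\mathcal E^-}\,T^{1/4}$, where $\mathcal E^+$ and $\mathcal E^-$ are the total squared under-prediction and over-prediction.

The proof introduces two techniques. The first is a cascade that doubles exploration and variance budgets separately at each context. The second is a consensus scheme that merges oracle-efficient learners working at different scales.

## 1 Introduction

A learner that receives good predictions of its losses should beat the worst-case regret. Wei et al. (2020) determined by how much in contextual bandits: if the predictions have total squared error $\mathcal E$, the optimal regret is $\min\{\sqrt T,\sqrt{\mathcal E}T^{1/4}\}$. They reach this rate twice. Against an adversary they use optimistic Exp4, which enumerates the policies. For i.i.d. data they use $\epsilon$-greedy with Catoni's estimator, which needs only an ERM oracle. Nothing in the two analyses explains why they must end at the same rate.

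Other bounds have a similar history. The $\sqrt T$ regret of Exp4 (Auer et al., 2002) became oracle-efficient about a decade later (Dudík et al., 2011; Agarwal et al., 2014). Small-loss regret was posed as an open problem by Agarwal et al. (2017) and obtained inefficiently by Allen-Zhu et al. (2018). An oracle-efficient version appeared only recently (arXiv:2612.44162). Each new bound has needed a new algorithm.

In this work, we replace these separate efforts by one theorem. *For i.i.d. data, an ERM oracle is as good as unlimited computation, for every additive data-dependent bound and every finite feedback model*, up to polynomial factors in $K$, $|\Sigma|$, $\ln N$ and $\ln T$. Table 1 gives an overview.

**Table 1.** Regret for i.i.d. data, omitting polynomial factors in $K,|\Sigma|,\ln N,\ln T$. The first four rows have bandit feedback.

| Measure of difficulty | Regret | Unlimited computation | Oracle-efficient |
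|---|---|---|---|
| None | $\sqrt T$ | Auer et al. (2002) | Dudík et al. (2011) |
| Predictor error | $\sqrt{\mathcal E}T^{1/4}$ | Wei et al. (2020) | Wei et al. (2020) |
| Best policy's loss | $\sqrt{L^*}$ | Allen-Zhu et al. (2018) | arXiv:2612.44162 |
| Signed predictor error | $\sqrt{\mathcal E^+}+\sqrt{\mathcal E^-}T^{1/4}$ | Section 5 | **Theorem 8** |
| Any additive measure, any feedback | minimax value | by definition | **Theorem 1** |

Our contributions are as follows.

- (Section 3) Every attainable bound has a one-round certificate, which we call a *rule*. Multiplicative weights turns a rule into an algorithm for adversarial environments.
- (Section 4) Every rule can be turned into an oracle-efficient algorithm for stochastic environments. This is our main technical result. The rule's estimator may be biased, and it may depend discontinuously on the current weights.
- (Section 5) For loss predictors, only over-prediction costs the factor $T^{1/4}$, and this remains true for oracle-efficient learners.

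**Techniques.** Two ideas drive Section 4.

- *A doubling cascade.* At each context, the action distribution is assembled from a short list of slices. A new slice may use only as much exploration and variance as the earlier slices have already used. Each slice is therefore trained under a variance envelope that is fixed in advance.
- *Consensus across scales.* Training a slice is an online problem whose gains have very different magnitudes. We run one perturbed leader per magnitude and tie them to a single regularized leader by an $\ell_1$ penalty.

**Related work.** Rules are a form of exploration by optimization (Lattimore and Szepesvári, 2020). Their duality with regret–information trade-offs is due to Lattimore and György (2021) and Foster et al. (2022). Section 3 adapts these ideas, and we regard it as preparation. Erez et al. (2026) use this approach for information-theoretic bounds in contextual problems.

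Existing reductions to regression oracles (Foster and Rakhlin, 2020; Foster and Krishnamurthy, 2021; Qin and Zhang, 2026) need a correct or nearly correct model of the losses. We make no such assumption.

For i.i.d. contexts and adversarial losses, Buzaglo and Hazan (2026) obtain oracle-efficient $\sqrt T$ regret in classification without knowing the context distribution. Banihashem and Hajiaghayi (2026) do so for bandits, given a context sampler. Our single-scale learner is close in spirit to both. Their bounds are worst-case, whereas we need a weighted bound that depends on the comparator.

The cascade is inspired by boosting by filtering (Schapire, 1990) and by learning from random counterexamples (Gluch and Urbanke, 2021). We also use the variance correction of Steinhardt and Liang (2014) and Chen et al. (2021).

The i.i.d. assumption cannot be dropped. Hazan and Koren (2016) rule out efficient learning with adversarial contexts. Even with full information and contexts known in advance, Wu (2026) shows that polynomially many oracle calls cannot recover the mistake bound of halving up to polylogarithmic factors.

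## 2 Problem Description and Main Results

A *game* has actions $[K]$, a finite alphabet $\Sigma$, and a set $\mathcal Z_m$ of outcomes for each value $m$ of some side information, such as a loss predictor. An outcome $z$ specifies losses $\ell_z\in[0,1]^K$ and, for each action $a$, a distribution $F_z(\cdot\mid a)$ on $\Sigma$.

In round $t$ the environment picks a context $x_t$, side information $m_t$, and an outcome $z_t\in\mathcal Z_{m_t}$. The learner sees $(x_t,m_t)$, plays $a_t$, and observes only $o_t\sim F_{z_t}(\cdot\mid a_t)$. This covers every finite partial monitoring game. Section 5 handles real-valued bandit losses by rounding.

The environment is *stochastic* if the triples $(x_t,m_t,z_t)$ are i.i.d. from an unknown distribution, and *adversarial* if they are arbitrary. Given a class $\Pi$ of $N$ policies, the regret against $\pi\in\Pi$ is
$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big(\ell_{z_t}(a_t)-\ell_{z_t}(\pi(x_t))\big).$$

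A *charge* is a function $c(z,b)\ge0$. It measures the difficulty of a round with outcome $z$ in which the comparator plays $b$. We call it *regular* if
$$c(z,b)=c_0(z)+\beta\,\ell_z(b)\qquad\text{with } c_0\ge0\text{ arbitrary and }\beta\in[0,1].$$
We regard $m$ as part of $z$, so $c_0(z)=\|\ell_z-m\|_\infty^2$ is an example.

Let $N_0=1024KT^2$. A pair $(R,c)$ with $R\ge1$ is *attainable* if the following holds for every $n\le T$ and every class of at most $N_0$ policies. Some algorithm, with unlimited computation, has $n$-round regret at most $R$ against $\pi$ whenever the environment is stochastic and $n\,\mathbb E\,c(z,\pi(x))\le R$.

An ERM oracle takes contexts with real cost vectors and returns a policy of least total cost. We call an algorithm *oracle-efficient* if it runs in time $\mathrm{poly}(T,K,|\Sigma|,\ln N)$, counting two operations as unit cost. One is an oracle call. The other is solving a convex program in $K+K^2|\Sigma|$ variables that does not involve $\Pi$. That program takes polynomial time for explicitly given finite games and for our applications (Appendix C).

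**(Q1)** *Is every attainable bound attained by an oracle-efficient algorithm?*

The answer is yes, up to the factor
$$D=K^7|\Sigma|^3\ln^5(2KT)\,\ln^2(2NT).$$

**Theorem 1.** *Let $c$ be regular and $(R,c)$ attainable. There is an oracle-efficient algorithm such that, for every class $\Pi$ of $N$ policies, every stochastic environment and every $\pi\in\Pi$,*
$$\mathrm{Reg}(\pi)\le41\,T\,\mathbb E\,c(z,\pi(x))+\mathcal O(DR).$$

To restate this in minimax terms, fix $c_0\ge0$ and $\mathcal E>0$. Consider the minimax $n$-round regret over stochastic environments with $n\,\mathbb Ec_0\le\mathcal E$. Let $R^*$ be its supremum over $n\le T$ and over classes of at most $N_0$ policies. With $R=R^*+1$, the pair $(R,Rc_0/\mathcal E)$ is attainable.

**Corollary 1.1.** *An oracle-efficient algorithm has regret $\mathcal O(D(R^*+1))$ in every stochastic environment with $T\,\mathbb Ec_0\le\mathcal E$.*

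**Adversarial environments.** Wei et al. (2020) also found the stochastic and adversarial rates to be equal.

**(Q2)** *Does every bound attainable for i.i.d. data also hold against an adversary?*

**Theorem 2.** *Let $c$ be regular and $(R,c)$ attainable. An algorithm that enumerates $\Pi$ guarantees, in every adversarial environment,*
$$\mathrm{Reg}(\pi)\le20\,\mathbb E\sum_tc(z_t,\pi(x_t))+\mathcal O(R\ln N).$$

**A one-round lower bound.** Both theorems use attainability only through the next lemma. Let $\nu$ be a law of $(z,b)$. Let $H_\nu(a)$ be the squared Hellinger distance between the joint law of $(b,o)$, where $o\sim F_z(\cdot\mid a)$, and the product of its marginals. It measures how much playing $a$ reveals about the comparator's action.

**Lemma 3.** *Let $c$ be regular and $(R,c)$ attainable. For every $m$ and every finitely supported $\nu$ on $\mathcal Z_m\times[K]$, some action $a$ satisfies*
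$$\mathbb E_\nu[\ell_z(a)-\ell_z(b)]\le160R\,H_\nu(a)+20\big(\mathbb E_\nu c(z,b)+R/T\big).\tag{1}$$

The proof is in Appendix B.

**Other notations.** We assume $K,N,T\ge2$ and that all maps are measurable. We write $\ell_z(p)=\sum_ap(a)\ell_z(a)$ and $H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. The mean of $f$ under $P$ is $Pf$. The letter $C$ denotes absolute constants.

## 3 Algorithms for Adversarial Environments

Suppose the learner keeps weights on the policies, and let $q\in\Delta_K$ be the weighted distribution of their advice at the current context. The learner must decide how to play and how to reward each piece of advice afterwards.

**Definition 4.** A *$(\lambda,c)$-rule* maps each pair $(m,q)$ to a distribution $p\in\Delta_K$ and a table $w:[K]\times\Sigma\times[K]\to[-\frac12,\frac12]$ such that
$$\sum_bq(b)\,w(a,o,b)\le0\qquad\text{for all }a,o,\tag{2}$$
and, for all $z\in\mathcal Z_m$ and $b\in[K]$,
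$$\ell_z(p)-\ell_z(b)\le c(z,b)+\lambda\sum_{a,o}p(a)F_z(o\mid a)\big(w(a,o,b)-w(a,o,b)^2\big).\tag{3}$$

One can think of $w$ as a bet on the advice. Condition (2) says that the weighted population of policies never profits. Condition (3) says that any advice which beats the learner by more than its charge does profit, even after paying for the variance of the bet.

**Lemma 5.** *If $c$ is regular and $(R,c)$ is attainable, then a $\big(10240R,\ 20(c+R/T)\big)$-rule exists.*

This is the minimax dual of Lemma 3; see Appendix C.

*Proof of Theorem 2.* Take the rule of Lemma 5 and run Prod (Cesa-Bianchi et al., 2007). Start each policy with weight 1, draw $a_t$ from the rule's $p$, and multiply the weight of $\pi$ by $1+w_t$, where $w_t=w(a_t,o_t,\pi(x_t))$. By (2) the total weight never increases. Hence
$$\sum_t(w_t-w_t^2)\le\sum_t\ln(1+w_t)\le\ln N.$$
Take expectations and apply (3). ∎

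## 4 Algorithms for Stochastic Environments

We now show how to use a rule without storing the weights.

**Theorem 6.** *Take any $(\lambda,c)$-rule with $\lambda\ge1$, where $c$ need not be regular, and any $\delta\in(0,\frac14]$. Algorithm 1 uses polynomially many oracle calls, rule evaluations and other operations. In every stochastic environment it ensures*
$$\mathrm{Reg}(\pi)\le\mathbb E\sum_{t=1}^T\big(c(z_t,\pi(x_t))+2\delta\,c(z_t,a_t)\big)+\mathcal O(\lambda D/\delta).$$

Theorem 1 follows from this and Lemma 5 (Appendix D.2).

**The difficulty.** The usual efficient substitute for multiplicative weights is a perturbed leader (Kalai and Vempala, 2005). Its noise must be placed on the samples where future bets will have variance. Those samples depend on the future values of $q$, and they may be rare and impossible to recognize from the context. Placing noise everywhere costs $\sqrt T$. We can afford only the variance of the bets that we really make, since this is what the term $-w^2$ in (3) pays for.

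**Fixing the variance in advance via a cascade.** We build the action distribution at a context as $\sum_{j\le J}\theta_jp_j$, where
$$J=\big\lceil(K+K^2|\Sigma|)\log_2(2KT)\big\rceil+1.$$
The slice $\theta_jp_j$ comes from *stage* $j$, which is a stored list $Q^j_1,\dots,Q^j_n$ of mixtures of policies.

To run stage $j$, pick a mixture uniformly from its list. Let $q$ be the distribution of that mixture's advice, and let $(p_j,w_j)$ be the rule's output on $(m,q)$. With $\varepsilon=1/(KT)$, the exploration and variance used so far are
$$U_j(a)=\varepsilon+\sum_{i<j}\theta_ip_i(a),\qquad V_j(a,o,b)=\varepsilon+\sum_{i<j}\theta_ip_i(a)w_i(a,o,b)^2.\tag{4}$$
The weight $\theta_j$ is the largest $\theta\le1-\sum_{i<j}\theta_i$ such that, for all $a,o,b$,
$$\theta p_j(a)\le U_j(a),\qquad\theta p_j(a)w_j(a,o,b)^2\le V_j(a,o,b).\tag{5}$$

This construction has three useful properties.

- **It finishes quickly.** Each stage either uses all the remaining mass or doubles one of the $K+K^2|\Sigma|$ numbers in (4). These numbers lie in $[\varepsilon,1+\varepsilon]$, so $\sum_{j\le J}\theta_j=1$ at every context.
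- **Its variance is known in advance.** Whatever stage $j$ proposes, its bet is bounded in terms of $U_j$ and $V_j$, which depend only on earlier stages.
- **That variance is affordable.** Apart from $\varepsilon$, the quantity $V_j$ is the variance of slices that are really used.

**Exploring against a baseline.** While a cascade is being trained, the learner mostly follows the previous cascade, called the *baseline*. Replacing the baseline on some contexts could be costly, because it might be unusually good exactly there. We therefore append its action $a^0$ to the context and add the policy "play $a^0$" to the class. We write $\Pi^+$ for the enlarged class. An ERM call for $\Pi^+$ needs one call for $\Pi$.

> **Algorithm 1: Cascade**
>
> Start with an arbitrary baseline. For each epoch $n=1,2,4,\dots$:
>
> 1. For $j=1,\dots,J$:
>    - **Collect $2n$ records.** In each round, receive $(x,m)$, draw $a^0$ from the baseline, and run stages $1,\dots,j-1$. *Probe* each action $a$ with probability $\delta U_j(a)$, meaning play it and observe $o$. With the remaining probability, play $a^0$. Draw $b\in[K]$ uniformly. The record $\xi$ contains all of this.
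>    - **Train stage $j$.** Run Algorithm 2 on these records with $\kappa=1/J$ and the functions in (6). Store its outputs $Q^j_1,\dots,Q^j_n$.
> 2. Replace the baseline by the following one: draw $a^0$ from the old baseline, run all $J$ stages, and sample from $\sum_j\theta_jp_j$.

The probability of a probe is at most $2\delta$. For $\pi\in\Pi^+$, let $b_\pi$ be its action. Stage $j$ is trained with
$$h_\pi(\xi)=\mathbb 1[b_\pi=b],\qquad e(\xi)=\sqrt{\frac{V_j(a,o,b)}{U_j(a)}},\qquad g(Q,\xi)=\frac{\theta_jp_j(a)}{U_j(a)}\,w_j(a,o,b).\tag{6}$$
Here $(\theta_j,p_j,w_j)$ are computed as if stage $j$ had picked the mixture $Q$. We set $e=g=0$ on records without a probe. By (4) and (5), $|g(Q,\xi)|\le e(\xi)\le1$ for every $Q$.

### 4.1 Online learning under an i.i.d. envelope

Training a stage is an instance of the following problem. Let $\mathcal H$ be a finite class of $\{0,1\}$-valued functions, and let $e$ take values in $[0,1]$. Let $u_1,\dots,u_n,\xi_1,\dots,\xi_n$ be i.i.d. from an unknown $P$.

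The learner first sees the *pool* $u_1,\dots,u_n$. In step $t$ it outputs a mixture $Q_t\in\operatorname{conv}\mathcal H$. It then sees $\xi_t$ and a gain $g_t$ with $|g_t|\le e(\xi_t)$. The gain may depend on everything so far. In Algorithm 1, $g_t=g(Q_t,\xi_t)$.

**Lemma 7.** *Let $\kappa\in(0,1]$ and $\tau=\ln(4|\mathcal H|n)$. Algorithm 2 makes $\mathcal O(n^3\ln(2n))$ oracle calls and ensures, for every $h\in\mathcal H$,*
$$\mathbb E\sum_{t=1}^ng_t\,(h-Q_t)(\xi_t)\le\kappa n\,P[e^2h]+\mathcal O\big(\tau^2\ln(2n)/\kappa\big).$$

When $e$ is constant, a perturbed leader suffices. We analyze it with a softmax potential, using the fact that noise on the pool forces all near-leaders to be close to each other.

That argument needs a temperature matched to the size of the gains, so we use one perturbed leader per scale. The output $Q_t$ is penalized for disagreeing with them. The penalty is an average over the pool, so $Q_t$ faces only small, dense gradients.

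> **Algorithm 2: Consensus of perturbed leaders**
>
> **Parameters:** $\rho=\kappa/16$, $\eta=\rho/C_0$ for a large absolute constant $C_0$, and $k=\lceil n/\tau\rceil$.
>
> **Define:** $\mathcal G=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. Let $\bar e$ be $e$ rounded up to $\mathcal G$, and let $\chi_\gamma=\mathbb 1[\bar e=\gamma]$. Let $\hat P$ be the empirical law of the pool, and let $y(f)=(\bar e(u_i)f(u_i))_{i\le n}$.
>
> For $t=1,\dots,n$:
>
> 1. For each $\gamma\in\mathcal G$, let $M_t^\gamma$ be the average of $n^2$ independent copies of
> $$\operatorname*{argmax}_{f\in\{h\chi_\gamma:\,h\in\mathcal H\}}\ \frac1{3\gamma}\sum_{r<t}G_r(f)+\tau\sum_{i\le k}(Y_i-\eta\gamma)f(u_i),$$
> where the $Y_i$ are independent standard Laplace variables. Set $M_t=\sum_\gamma M_t^\gamma$.
> 2. Output a mixture $Q_t$ that maximizes $\sum_{r<t}G'_r(Q)-\rho\|y(Q)\|_2^2$, up to Euclidean error $n^{-1/2}$ in $y(Q_t)$.
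> 3. Receive $\xi_t$ and $g_t$. With $s_t=\operatorname{sign}(Q_t-M_t)$, set
> $$G_t(f)=g_tf(\xi_t)+\hat P\big[(\bar es_t-\rho\bar e^2)f\big],\qquad G'_t(f)=-\hat P\big[(\bar es_t+\rho\bar e^2)f\big].$$

Lemma 7 is proved in Appendix D.1.

## 5 Algorithms with Loss Predictors

We return to contextual bandits with losses $\ell_t\in[0,1]^K$ and predictions $m_t\in[0,1]^K$. Split the error by sign:
$$\mathcal E^+=T\,\mathbb E\|(\ell-m)_+\|_\infty^2,\qquad\mathcal E^-=T\,\mathbb E\|(m-\ell)_+\|_\infty^2.$$

**Theorem 8.** *Given $\mathcal E^+$ and $\mathcal E^-$, an oracle-efficient algorithm ensures, in every stochastic environment,*
$$\mathrm{Reg}(\pi)\le\mathrm{poly}(K,\ln T)\cdot\Big(\sqrt{\mathcal E^+}\,\ln N+\sqrt{\mathcal E^-\ln N}\;T^{1/4}+\ln^2N\Big).$$

This contains the rate $\sqrt{\mathcal E}T^{1/4}$ of Wei et al. (2020). It also shows that a predictor which never overestimates the loss restores the non-contextual rate $\sqrt{\mathcal E}$.

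By Theorem 1, an inefficient algorithm is all we need. We lower the predictor by a small constant, raise any loss that falls below it, and run optimistic Exp4. Appendix E has the details.

**Small losses.** Randomly round each observed loss to $\{0,1\}$. The algorithm of Allen-Zhu et al. (2018) has regret $\mathcal O(\sqrt{KL\ln(N+T)}+K\ln(N+T))$ when some policy has total loss at most $L$.

Take any $L\ge C'K\ln(2KT)$ with $C'$ large. By a Chernoff bound, $R=C\sqrt{KL\ln(2KT)}\le L$ is attainable with charge $(R/L)\ell_z(b)$. Theorem 1 gives regret $\mathcal O(RL^*/L+DR)$, where $L^*$ is the expected total loss of the best policy. Tuning $L$ for a given $L^*$ yields
$$\mathrm{poly}(K,\ln T)\big(\sqrt{L^*}\ln N+\ln^2N\big).$$
Oracle-efficient small-loss regret is thus a consequence of the inefficient result.

We close with the limits of our results. The factor $D$ is large, and specialized algorithms do better in $K$ and $\ln N$. The benchmark is the worst case over policy classes, so a particular class may allow more. Non-additive measures, such as the error of the best of several predictors, are not covered. Removing the second factor of $\ln N$ and the dependence on $|\Sigma|$ are the main open questions.

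## A Concentration Inequalities

For a finite family of random variables and $\alpha>0$, Jensen's inequality gives
$$\mathbb Ee^{\alpha X_f}\le1\ \text{ for all }f\in\mathcal F\quad\Longrightarrow\quad\mathbb E\max_fX_f\le\frac{\ln|\mathcal F|}{\alpha}.\tag{7}$$

**Lemma 9** (multiplicative Chernoff bound). *Let $\mathcal F$ be a finite class of $[0,1]$-valued functions, and let $\hat P$ be the empirical law of $k$ samples from $P$. With probability at least $1-\zeta$, all $f\in\mathcal F$ satisfy $Pf\le2\hat Pf+C\ln(2|\mathcal F|/\zeta)/k$, and the same with $P$ and $\hat P$ exchanged.*

**Lemma 10.** *Let $\mathcal F$ be a finite class of $\{0,1\}$-valued functions containing $0$, and let $\hat P$ be the empirical law of $n$ samples $u_i\sim P$. Put $v(f)=P[\bar e^2f]$ and $\hat v(f)=\hat P[\bar e^2f]$. Then*
$$\mathrm{Dev}=\sup_{M,Q\in\operatorname{conv}\mathcal F}\Big\{(P-\hat P)\big[\bar e\,|M-Q|\big]-\eta\,(v+\hat v)(M+Q)\Big\}$$
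*is nonnegative, and $\mathbb E\,\mathrm{Dev}\le2\ln|\mathcal F|/(\eta n)$.*

*Proof.* Taking $M=Q=0$ shows nonnegativity. Replace $P$ by an independent sample and symmetrize with random signs $\epsilon_i$:
$$\mathbb E\,\mathrm{Dev}\le\frac2n\,\mathbb E\sup_{M,Q}\sum_i\big(\epsilon_i\bar e\,|M-Q|-\eta\bar e^2(M+Q)\big)(u_i).$$
The contraction argument removes the absolute values one coordinate at a time, using $|a|-|a'|\le|a-a'|$. The offset does not affect that argument.

What remains is linear in $M$ and $Q$, so it is at most
$$\frac4n\,\mathbb E\max_{f\in\mathcal F}\sum_i(\epsilon_i\bar ef-\eta\bar e^2f)(u_i).$$
Since $f^2=f$, (7) applies with $\alpha=2\eta$. ∎

## B Proofs for Lower Bounds

*Proof of Lemma 3.* First replace $b$ by an action minimizing $\mathbb E_\nu[\ell_z(\cdot)\mid b]$. This does not decrease the left side of (1). By data processing and regularity, it does not increase the right side. We may therefore assume
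$$\Delta(a,b):=\mathbb E_\nu[\ell_z(a)-\ell_z(b)\mid b]\in[0,1].$$
Let $\nu_a(\cdot\mid b)$ and $\nu_a$ be the conditional and marginal laws of the signal under action $a$. Put $H(a,b)=H^2(\nu_a(\cdot\mid b),\nu_a)\in[0,2]$. Bars denote means under $\nu$, so $\bar H(a)=H_\nu(a)$.

Suppose that (1) fails for every $a$:
$$\bar\Delta(a)>160R\bar H(a)+20(\bar c+R/T).\tag{8}$$
Then $\bar c\le1\le R$. Let $n=\min\{T,\lfloor R/\bar c\rfloor\}$, with $n=T$ if $\bar c=0$. We have $n\bar c\le R$ and $n(\bar c+R/T)\ge R/2$.

**The construction.** Contexts are vectors $x\in[K]^{N_0}$ whose coordinates are i.i.d. copies of $b$. The policies are $\pi_i(x)=x(i)$. In environment $i\ge1$, the outcome is drawn from $\nu(\cdot\mid b=x(i))$. In environment $0$, it is drawn from $\nu$ independently of $x$.

By attainability, one algorithm has $n$-round regret at most $R$ against $\pi_i$ in every environment $i\ge1$. The likelihood ratio of its history under environments $i$ and $0$ is
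$$W^i_t=\prod_{r\le t}\frac{\nu_{a_r}(o_r\mid x_r(i))}{\nu_{a_r}(o_r)}.$$
Let $I^i_t$ indicate that $W^i_r\in[\frac14,4]$ for all $r<t$. Since $\Delta\ge0$, a change of measure gives
$$\mathbb E_0\sum_{t\le n}I^i_t\,\Delta(a_t,x_t(i))\le4R.\tag{9}$$

Let $W$ be the ratio stopped at its first exit from $[\frac14,4]$, or at time $n$. At an exit, $|\sqrt W-1|\ge\frac12$. Also,
$$\mathbb E_0(\sqrt W-1)^2=2-2\,\mathbb E_0\sqrt W=\mathbb E_0\sum_{t\le n}I^i_t\sqrt{W^i_{t-1}}\,H(a_t,x_t(i)).$$
Therefore
$$1-\mathbb E_0I^i_{n+1}\le8\,\mathbb E_0\sum_{t\le n}I^i_t\,H(a_t,x_t(i)).\tag{10}$$

**Averaging over $i$.** The coordinates of $x_t$ are independent of each other and of all the $I_t^i$. For $f\in\{\Delta,H\}$, a second-moment bound therefore gives
$$\mathbb E_0\max_a\Big|\frac1{N_0}\sum_iI^i_t\big(f(a,x_t(i))-\bar f(a)\big)\Big|\le\sqrt{\frac K{N_0}}=\frac1{32T}.$$
Let $I_t$ be the average of $I_t^i$ over $i$. Averaging (9) yields
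$$\mathbb E_0\sum_tI_t\bar\Delta(a_t)\le5R.$$
By (8), it follows that $\mathbb E_0\sum_tI_t\bar H(a_t)\le\frac1{32}$. Averaging (10) then gives $\mathbb E_0I_{n+1}\ge\frac12$, and hence $\mathbb E_0\sum_tI_t\ge n/2$.

Using (8) once more, we get $5R>10n(\bar c+R/T)\ge5R$, a contradiction. ∎

## C Omitted Details for Adversarial Environments

*Proof of Lemma 5.* Fix $(m,q)$ and use the variables $p(a)$ and $p(a)w(a,o,b)$. The range constraints and (2) define a compact convex set. On this set, the left side of (3) minus its right side is convex and continuous for each $(z,b)$.

By the minimax theorem, it suffices to satisfy (3) on average under any given finitely supported $\nu$, with $\lambda=10240R$ and charge $20(c+R/T)$.

Let $p$ be the point mass on the action $a$ from Lemma 3. Let $\nu_o$ be the law of $b$ given the signal $o$ under $a$, and let $\bar\nu=\mathbb E\nu_o$. Set
$$w(a,o,b)=\frac14\cdot\frac{\nu_o(b)-q(b)}{\nu_o(b)+q(b)},\qquad d_o=\sum_b\frac{(\nu_o(b)-q(b))^2}{\nu_o(b)+q(b)}\ \ge\ H^2(\nu_o,q),$$
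with all undefined entries equal to zero.

We have $\sum_b(\nu_o+q)w=0$ and $\sum_b(\nu_o-q)w=d_o/4$. Hence $\sum_bqw=-d_o/8\le0$, which is (2). Also $\sum_b\nu_ow=d_o/8$ and $\sum_b\nu_ow^2\le d_o/16$. Thus
$$\mathbb E_\nu[w-w^2]\ge\tfrac1{16}\,\mathbb EH^2(\nu_o,q).$$
By the triangle inequality and convexity,
$$H_\nu(a)=\mathbb EH^2(\nu_o,\bar\nu)\le2\,\mathbb EH^2(\nu_o,q)+2H^2(\bar\nu,q)\le4\,\mathbb EH^2(\nu_o,q).$$
So $\lambda\,\mathbb E_\nu[w-w^2]\ge160R\,H_\nu(a)$, and (1) completes the proof. ∎

**Computing the rule.** The convex program mentioned in Section 2 minimizes the largest violation of (3). Accuracy $1/T$ suffices, because the error can be added to the charge at a total cost of $\mathcal O(1)$.

The ellipsoid method reaches this accuracy in polynomial time whenever the most violated pair $(z,b)$ can be found efficiently. This holds if $\mathcal Z_m$ is listed explicitly. It also holds in Section 5, where for each $b$ the violation is a sum of one term per coordinate of the loss vector.

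## D Omitted Details for Stochastic Environments

### D.1 Proof of Lemma 7

We first show that the perturbed leader is close to a draw from the corresponding softmax distribution. Let $\tilde P$ be the empirical law of $u_1,\dots,u_k$.

**Lemma 11.** *Let $\mathcal F$ be a finite class of $\{0,1\}$-valued functions, let $S:\mathcal F\to\mathbb R$ be arbitrary, and let $\alpha\in(0,1]$. Put $Z(f)=\tau\sum_{i\le k}(Y_i-\alpha)f(u_i)$. Let $\hat f$ maximize $S+Z$. Given $Y$, draw $f$ with probability proportional to $e^{S(f)+Z(f)}$. Then*
$$\mathbb E\max_{\mathcal F}Z\le\frac{2\tau\ln|\mathcal F|}\alpha,\qquad\mathbb E\tilde P|f-\hat f|\le6\alpha\,\mathbb E\tilde P\hat f+\frac{12\ln|\mathcal F|}{\alpha k}+|\mathcal F|e^{-\tau}.$$

*Proof.* We have $\mathbb Ee^{\alpha(Y_i-\alpha)/2}=e^{-\alpha^2/2}/(1-\alpha^2/4)\le1$, so the first claim follows from (7).

Call a function a *near-leader* if its value of $S+Z$ is within $\tau$ of the maximum. The draw $f$ is a near-leader except with probability $|\mathcal F|e^{-\tau}$. Let $\mathcal I$ be the set of $i\le k$ at which some near-leader disagrees with $\hat f$.

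Fix $i$ and all the noise except $Y_i$. If all functions agree at $u_i$, then $i\notin\mathcal I$ and $\mathbb E[Y_i\hat f(u_i)]=0$. Otherwise there is a threshold $\vartheta$ such that $\hat f(u_i)=\mathbb 1[Y_i>\vartheta]$ almost surely, and $i\in\mathcal I$ only if $|Y_i-\vartheta|\le1$. For a Laplace variable,
$$\Pr[|Y_i-\vartheta|\le1]\le e^{1-|\vartheta|},\qquad\mathbb E\big[Y_i\mathbb 1[Y_i>\vartheta]\big]=\tfrac12(1+|\vartheta|)e^{-|\vartheta|}.$$
Summing over $i$, we obtain
$$\mathbb E|\mathcal I|\le6\,\mathbb E\sum_iY_i\hat f(u_i)=\frac6\tau\,\mathbb EZ(\hat f)+6\alpha k\,\mathbb E\tilde P\hat f.$$
Divide by $k$ and use the first claim. ∎

*Proof of Lemma 7.* Define $v$ and $\hat v$ as in Lemma 10. No constant $C$ below depends on $C_0$.

**Step 1: a good pool.** Apply Lemma 9 to the functions $f=|h-h'|\chi_\gamma$ with $h,h'\in\mathcal H\cup\{0\}$ and $\gamma\in\mathcal G$. With probability at least $1-1/n$, all of them satisfy
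$$P'f\le C(P''f+\tau^2/n)\qquad\text{for all }P',P''\in\{P,\hat P,\tilde P\}.\tag{11}$$
The inequality extends to mixtures of these functions. The failure event contributes at most 1 to the expectation in the lemma. Until the end of Step 4, we condition on a pool satisfying (11).

**Step 2: one scale.** Fix $\gamma$. Let $\mathcal F=\{h\chi_\gamma:h\in\mathcal H\}$, $\alpha=\eta\gamma$, and $S_t=\sum_{r<t}G_r/(3\gamma)$. For $f,f'\in\mathcal F$,
$$\frac{|G_t(f-f')|}{3\gamma}\le\frac13|f-f'|(\xi_t)+\frac23\hat P|f-f'|\le1.\tag{12}$$

Using fresh noise $Y$, define the potential
$$\Psi_t=\mathbb E_Y\ln\sum_{f\in\mathcal F}e^{S_t(f)+Z(f)}.$$
Let $f$ and $\hat f$ be as in Lemma 11 with $S=S_t$, and let $\bar M=\mathbb E_Y\hat f$. Since $\ln\mathbb Ee^X\le2\mathbb E|X|$ whenever $|X|\le1$,
$$\Psi_{t+1}-\Psi_t\le\frac{G_t(\bar M)}{3\gamma}+2\,\mathbb E_{Y,f}\frac{|G_t(f-\hat f)|}{3\gamma}.$$

Average over the fresh sample $\xi_t$. By (12), (11), Lemma 11, and (11) again, the last term is at most
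$$C\Big(\mathbb E\tilde P|f-\hat f|+\frac{\tau^2}n\Big)\le C\Big(\alpha\hat P\bar M+\frac{\tau^2}{\alpha n}\Big).$$
At every point, $M_t^\gamma$ is an unbiased estimate of $\bar M$ with standard deviation at most $1/n$. Replacing $\bar M$ by $M^\gamma_t$ therefore costs at most $1/n$ per step in expectation.

Lemma 11 gives $\Psi_1\le C\tau^2/\alpha$. In the other direction,
$$\Psi_{n+1}\ge S_{n+1}(h\chi_\gamma)-\alpha\tau k\,\tilde P[h\chi_\gamma],$$
where $\tau k\le n+\tau$. Now telescope, use (11), multiply by $3\gamma$, and sum over $\gamma$:
$$\mathbb E\sum_tG_t(h-M_t)\le C\eta\,\mathbb E\sum_t\hat v(h+M_t)+C|\mathcal G|\tau^2/\eta.\tag{13}$$

**Step 3: the regularized leader.** We can write $G'_t(f)=\langle\zeta_t,y(f)\rangle$ with $\|\zeta_t\|_2\le2/\sqrt n$. The standard bound for the regularized leader says that the exact maximizers have regret at most $\rho\|y(h)\|_2^2+\sum_t\|\zeta_t\|_2^2/(2\rho)$. The approximation adds at most 2. Hence
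$$\sum_tG'_t(h-Q_t)\le\rho n\,\hat v(h)+4/\rho.\tag{14}$$

**Step 4: consensus.** By the choice of $s_t$,
$$G_t(h-M_t)+G'_t(h-Q_t)=g_t(h-M_t)(\xi_t)+\hat P\big[\bar e\,|M_t-Q_t|\big]+\rho\,\hat v(M_t+Q_t)-2\rho\,\hat v(h).$$

Both $M_t$ and $Q_t$ lie in the convex hull of $\{\sum_\gamma h_\gamma\chi_\gamma:h_\gamma\in\mathcal H\}\cup\{0\}$. Let $\mathrm{Dev}$ be the quantity of Lemma 10 for this class. Since $|g_t|\le\bar e(\xi_t)$, we get from (11) that
$$\mathbb E_{\xi_t}\big[g_t(M_t-Q_t)(\xi_t)\big]\le P\big[\bar e\,|M_t-Q_t|\big]\le\hat P\big[\bar e\,|M_t-Q_t|\big]+C\eta\,\hat v(M_t+Q_t)+\frac{C\tau^2}n+\mathrm{Dev}.$$

Combining the last two displays with (13) and (14),
$$\mathbb E\sum_tg_t(h-Q_t)(\xi_t)\le(3\rho+C\eta)\,n\hat v(h)+(C\eta-\rho)\,\mathbb E\sum_t\hat v(M_t+Q_t)+n\,\mathrm{Dev}+\frac{C|\mathcal G|\tau^2}\eta.$$
Choose $C_0$ so that $C\eta\le\rho$. Then the second term is nonpositive, and the first is at most $4\rho n\hat v(h)$.

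Finally, average over the pool. We have $\mathbb E\hat v(h)\le4P[e^2h]+n^{-2}$, and Lemma 10 gives $n\,\mathbb E\,\mathrm{Dev}\le C|\mathcal G|\tau/\eta$. Since $16\rho=\kappa$, the regret bound follows.

**Oracle calls.** Each copy in line 1 of Algorithm 2 is one oracle call. Line 2 is a Euclidean projection onto a polytope of diameter at most $\sqrt n$. After $r$ linear optimizations, the Frank–Wolfe method has squared error $\mathcal O(n/r)$ (Jaggi, 2013), so $\mathcal O(n^2)$ calls suffice. For the functions in (6), each linear optimization is an ERM call. ∎

### D.2 Proofs of Theorems 6 and 1

Fix an epoch $n\le T$ and condition on its baseline. Let
$$\epsilon_n=\frac{CKJ^2\ln^2(2NT)\ln(2T)}{\delta n}.$$
The next lemma bounds the regret of every initial part of the cascade. Its expectation is over the training, a fresh $(x,m,z)$, and the random choices made in running the baseline and the stages.

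**Lemma 12.** *For every $j_0\le J$ and $\pi\in\Pi^+$,*
$$\mathbb E\sum_{j\le j_0}\theta_j\big(\ell_z(p_j)-\ell_z(b_\pi)\big)\le\mathbb E\,c(z,b_\pi)+\lambda\epsilon_n.$$

*Proof.* Put
$$A_j=\sum_{a,o}p_j(a)F_z(o\mid a)\,w_j(a,o,b_\pi),$$
and define $B_j$ in the same way with $w_j^2$ in place of $w_j$.

Condition on the stored lists of stages $1,\dots,j-1$. The records for stage $j$ are then i.i.d., so Lemma 7 applies. Given everything that precedes the probe, a record is a probe with values $(a,o,b)$ with probability $\delta U_j(a)F_z(o\mid a)/K$. Also, $Q_t$ is independent of $\xi_t$, and stage $j$ picks $t$ uniformly. Thus (6) gives
$$\mathbb E\sum_tg_th_\pi(\xi_t)=\frac{n\delta}K\,\mathbb E[\theta_jA_j],\qquad P[e^2h_\pi]=\frac\delta K\,\mathbb E\Big[K\varepsilon+\sum_{i<j}\theta_iB_i\Big].$$

Next, $Q_t(\xi_t)=q(b)$, where $q$ is the advice distribution of $Q_t$. Averaging over the uniform $b$ and using (2), we get $\mathbb E[g_tQ_t(\xi_t)]\le0$.

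Lemma 7 with $\kappa=1/J$ now yields
$$\mathbb E[\theta_jA_j]\le\frac1J\,\mathbb E\sum_{i<j}\theta_iB_i+\frac{\epsilon_n}J,$$
where we absorbed $K\varepsilon=1/T$ into $\epsilon_n$. Remove the conditioning and sum over $j\le j_0$:
$$\mathbb E\sum_{j\le j_0}\theta_j(A_j-B_j)\le\epsilon_n.$$
The lemma follows from (3), because $c\ge0$ and $\sum_j\theta_j\le1$. ∎

*Proof of Theorem 6.* The first epoch costs at most $2J$. Every later epoch that begins has $2\le n\le T$. Consider a round in stage $j$ of such an epoch.

The baseline is the complete cascade of epoch $n/2$, whose weights sum to one. Lemma 12 with $j_0=J$ gives
$$\mathbb E[\ell_z(a^0)-\ell_z(\pi(x))]\le\mathbb E\,c(z,\pi(x))+\lambda\epsilon_{n/2}.$$

Next, apply Lemma 12 in the current epoch to the policy "play $a^0$", with $j_0=j-1$:
$$\mathbb E[\ell_z(a_t)-\ell_z(a^0)]=\delta\,\mathbb E\sum_aU_j(a)\big(\ell_z(a)-\ell_z(a^0)\big)\le\frac1T+\delta\,\mathbb E\,c(z,a^0)+\lambda\epsilon_n.$$
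The learner plays $a^0$ with conditional probability at least $\frac12$, so $\mathbb E\,c(z,a^0)\le2\,\mathbb E\,c(z,a_t)$.

Add the two displays and sum over rounds. An epoch has at most $2nJ$ rounds, and there are $\mathcal O(\ln(2T))$ epochs. The terms other than the charges therefore total
$$\mathcal O\big(\lambda KJ^3\ln^2(2NT)\ln^2(2T)/\delta\big)=\mathcal O(\lambda D/\delta).$$

For the running time, note that a baseline calls its predecessor once and then runs $J$ stages. Each stored mixture has $\mathcal O(n^2)$ atoms. Together with Lemma 7, the total cost is polynomial. ∎

*Proof of Theorem 1.* Apply Theorem 6 with $\delta=1/80$ to the rule of Lemma 5, whose charge is $c'=20(c+R/T)$. By regularity,
$$\mathbb E\sum_tc'(z_t,a_t)=\mathbb E\sum_tc'(z_t,\pi(x_t))+20\beta\,\mathrm{Reg}(\pi).$$
Consequently,
$$\Big(1-\frac\beta2\Big)\mathrm{Reg}(\pi)\le\frac{41}2\big(T\,\mathbb E\,c(z,\pi(x))+R\big)+\mathcal O(DR).$$
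Since $\beta\le1$, the theorem follows. ∎

## E Omitted Details for Loss Predictors

*Proof of Theorem 8.* **Rounding.** For each action $a$, form a grid in $[0,1]$ from the points $0$, $1$, $m(a)$, and $m(a)\pm2^{-i}$ for $0\le i\le\lceil\log_2T\rceil$. Round the observed loss without bias to one of its two neighbors on this grid.

This preserves expected regret and gives a game with $|\Sigma|=\mathcal O(\ln T)$. If $r=\ell-m$ and $\tilde r$ is its rounded version, then $\tilde r_\pm\le2r_\pm+1/T$. From now on, $\ell$ and $r$ refer to the rounded game.

**An inefficient algorithm.** We use the following guarantee for optimistic Exp4 with learning rate $\eta$. If the losses $\ell'_t$ and predictions $m'_t$ satisfy $\ell_t'\ge m_t'$ coordinatewise, its regret on $N_0$ policies is at most
$$\frac{\ln N_0}\eta+\eta\,\mathbb E\sum_t\|\ell_t'-m_t'\|_2^2.$$
This follows from the second inequality in the lemma of Wei et al. (2020, Appendix C.1).

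Fix $\sigma\ge1/T$ and $\eta\le1$. Run the algorithm with $m'=m-\sigma$ and $\ell'=\max\{\ell,m'\}$, which is observable under bandit feedback. Coordinatewise,
$$0\le\ell'-m'\le r_++\sigma,\qquad0\le\ell'-\ell=(r_--\sigma)_+\le\frac{r_-^2}{4\sigma}.$$
The $n$-round regret for $\ell$ is therefore at most $\ln N_0/\eta+n\,\mathbb Ec_0$, where
$$c_0=\sum_a\Big(2\eta\,r(a)_+^2+2\eta\sigma^2+\frac{r(a)_-^2}{4\sigma}\Big).$$
Thus $(2\ln N_0/\eta,\ 2c_0)$ is attainable.

**Transfer.** Let $A=D\ln N_0\le\mathrm{poly}(K,\ln T)\ln^2N$. Theorem 1 gives
$$\mathrm{Reg}(\pi)\le CK\Big(\frac A\eta+\eta(\mathcal E^++\sigma^2T)+\frac{\mathcal E^-}\sigma\Big).$$
Choose
$$\sigma=\max\big\{1/T,\ \sqrt{\mathcal E^-}(AT)^{-1/4}\big\},\qquad\eta=\min\big\{1,\ \sqrt{A/(\mathcal E^++\sigma^2T)}\big\}.$$
The regret is then at most $CK\big(\sqrt{A\mathcal E^+}+\sqrt{\mathcal E^-}(AT)^{1/4}+A\big)$, as claimed. ∎
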